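\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{fullpage}

\newcommand\R{{\mathbb{R}}}
\newcommand\Z{{\mathbb{Z}}}
\renewcommand\P{{\mathbf{P}}}
\newcommand\E{{\mathbf{E}}}
\newcommand\eps{\varepsilon}
\newcommand\al{\alpha}
\newcommand\Gh{{\widehat{G}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of the inverse Littlewood-Offord theorem in Abelian groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Koenig, Nguyen and Pan showed that if a lazy signed sum in a finite Abelian group has polynomially large discrepancy from the uniform measure, then most of its steps (or their doubles) lie in a small proper coset-progression of bounded rank. We give a short self-contained proof that uses no Freiman-type theorem. Their range for the number of exceptional steps needs a correction when the sum is very nearly non-lazy, as we show by an example. The same argument gives their inverse theorem for symmetric random walks and, after a similar correction, the one for sums of a fixed number of terms.
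\end{abstract}

\maketitle

\section{Introduction}

For a multiset $A=\{a_1,\dots,a_n\}$ of real numbers and independent uniform signs $x_1,\dots,x_n$, put
$$\rho(A):=\sup_a\P\Big(\sum_{i=1}^n x_ia_i=a\Big).$$
Sharpening an estimate of Littlewood and Offord \cite{LO}, Erd\H{o}s \cite{E} proved that $\rho(A)=O(n^{-1/2})$ when no $a_i$ vanishes. Hal\'asz \cite{H} used Fourier analysis to do better when the $a_i$ satisfy few additive relations. The inverse problem, posed by Tao and Vu \cite{TVinverse}, is to describe all $A$ with $\rho(A)\ge n^{-C}$. Its answer involves the following sets.

\begin{definition}
Let $G$ be an Abelian group, let $g_0,\dots,g_r\in G$ with $r\ge0$, and let $N_1,\dots,N_r$ be positive integers. We call
$$P=\{g_0+x_1g_1+\dots+x_rg_r:\ x_j\in\Z,\ |x_j|\le N_j\}$$
a \emph{generalized arithmetic progression} (GAP) of \emph{rank} $r$. If $H$ is a finite subgroup, then $H+P$ is a \emph{coset-progression} of rank $r$. It is \emph{symmetric} if $g_0=0$, and \emph{proper} if $|H+P|=|H|\prod_j(2N_j+1)$. For $P$ itself these terms refer to $H=\{0\}$.
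\end{definition}

Nguyen and Vu \cite[Theorem 2.5]{NgV} proved that if $\rho(A)\ge n^{-C}$ and $n^\eps\le n'\le n$, then all but $n'$ elements of $A$ lie in a symmetric proper GAP of rank $r=O_{C,\eps}(1)$ and size $O_{C,\eps}(\rho(A)^{-1}(n')^{-r/2})$. This removed the loss of a small power of $n$ from an earlier bound of Tao and Vu \cite{TVsharp}. Koenig, Nguyen and Pan \cite{KNP} then carried the result over to finite Abelian groups and to other kinds of random walks.

All the proofs of these sharp bounds that we know of pass through a Freiman-type theorem. In \cite{NgV,KNP} one bounds an iterated sumset of most of $A$ and applies a long range inverse theorem to it. In \cite{KNP} that theorem is deduced from the structure theory of Tao and Vu \cite{TVjohn}, which in turn rests on the Green-Ruzsa theorem \cite{GR}. Tao's proof \cite{Tao} of the Nguyen-Vu theorem uses the classification of approximate groups \cite{BGT}.

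The purpose of this note is to show that none of this theory is needed. We choose one level set in the dual group so that most of $A$ lies in its Bohr set, and read the coset-progression off a lattice basis. The proof of the main result, Theorem \ref{thm:main}, occupies Sections \ref{sec:lemmas} and \ref{sec:main}. It quotes nothing beyond Fourier inversion and Bessel's inequality.

\medskip
{\bf Notations.} We write $\|x\|$ for the distance from $x$ to $\Z$, and $e(x)=\exp(2\pi\sqrt{-1}x)$. Subscripts in $O(\cdot)$ list the parameters on which the implied constant may depend. Elements of multisets are always counted with multiplicity.

For a finitely generated Abelian group $G$, let $\Gh$ be the compact group of homomorphisms $\zeta:G\to\R/\Z$, written $a\mapsto\zeta\cdot a$, and let $\mu$ be its Haar probability measure. Theorem \ref{thm:main} needs only finite $G$. In that case $\mu(S)=|S|/|G|$, and integrals over $\Gh$ are finite averages.

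\subsection{Signed sums in finite Abelian groups}
Let $A=\{a_1,\dots,a_n\}$ be a multiset in a finite Abelian group $G$. Let $\xi$ take each of the values $\pm1$ with probability $\al/2$, and the value $0$ with probability $1-\al$. With $x_1,\dots,x_n$ independent copies of $\xi$, put
$$\rho_\xi(A):=\sup_{a\in G}\Big|\P\Big(\sum_{i=1}^nx_ia_i=a\Big)-\frac1{|G|}\Big|.$$

\begin{theorem}[Inverse theorem for $\rho_\xi$]\label{thm:main}
Let $\eps,C>0$, let $n$ be sufficiently large in terms of $\eps$ and $C$, and suppose that $\rho_\xi(A)\ge n^{-C}$.
\begin{enumerate}[(i)]
\item Let $0<\al<1$ and $\beta=\min\{\al,1-\al\}$. If $\beta^{-1}n^\eps\le n'\le n$, then all but at most $n'$ elements of $A$ lie in a symmetric proper coset-progression $H+P$ of rank $r\le 2C/\eps$ with
$$|H+P|=O_{C,\eps}\Big(\frac{\rho_\xi(A)^{-1}}{(\beta n')^{r/2}}\Big).$$
\item Let $1/2\le\al\le1$. If $n^\eps\le n'\le n$, then all but at most $n'$ elements of $\{2a_1,\dots,2a_n\}$ lie in a symmetric proper coset-progression $H+P$ of rank $r\le 2C/\eps$ with
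$$|H+P|=O_{C,\eps}\Big(\frac{\rho_\xi(A)^{-1}}{(n')^{r/2}}\Big).$$
\end{enumerate}
\end{theorem}

This is \cite[Theorem 1.6]{KNP}, with one correction: the range in (i) is printed there as $n'\ge\al^{-1}n^\eps$, for $n^{\eps-1}\le\al\le1-n^{\eps-1}$. The two ranges coincide when $\al\le1/2$, which is the case written out in \cite{KNP}. For $\al>1/2$ the argument given there also needs $\beta$ in place of $\al$. Applied with $\eps/2$, Theorem \ref{thm:main} still covers the whole printed range whenever $1-\al\ge n^{-\eps/2}$. For $\al$ very close to $1$, however, the printed statement is false.

\begin{example}
Let $\eps<1/2$, $\al=1-n^{\eps-1}$, $s=\lfloor n^{1-\eps}\rfloor$ and $n'=\lceil2n^\eps\rceil=o(s)$. Let $A$ consist of a basis of $G=(\Z/2\Z)^s$ and $n-s$ zeros. The random sum equals $\sum_ia_i$ with probability $\al^s\to e^{-1}$, so $\rho_\xi(A)\ge1/4$ for large $n$. A symmetric coset-progression $H+P$ of rank $r$ in $G$ generates a subgroup of order at most $2^r|H|$. If it contains $s-n'$ basis vectors, then $|H|\ge2^{s-n'-r}$. The printed statement would give $r=O(1)$ and $|H|\le n^{O(1)}$.
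\end{example}

\subsection{Sums with a fixed number of terms}
Now let $A$ be a multiset of $n$ real numbers and let $1\le m<n$. For a uniformly random $m$-element subset $J$ of $\{1,\dots,n\}$, put $\rho_m^\ast(A):=\sup_a\P(\sum_{i\in J}a_i=a)$.

\begin{theorem}[Inverse theorem for $\rho_m^\ast$]\label{thm:slice}
Let $\eps,C>0$, let $n$ be sufficiently large in terms of $\eps$ and $C$, and suppose that $\rho_m^\ast(A)\ge n^{-C}$. Put $m_0=\min\{m,n-m\}$. If $n^{\eps/2}(n/m_0)\le n'\le n$, then all but at most $n'$ elements of $A$ lie in a proper GAP $Q$ of rank $r\le4C/\eps$ with
$$|Q|=O_{C,\eps}\Big(\frac{\rho_m^\ast(A)^{-1}}{(m_0n'/n)^{r/2}}\Big).$$
\end{theorem}

For $m\le n/2$ this is \cite[Theorem 1.12]{KNP} with a factor $\sqrt{n/n'}$ removed from the bound. That theorem is printed with $m$ in place of $m_0$ for all $n^\eps\le m\le n-n^\eps$, and again a correction is necessary.\footnote{Let $\eps<1$, let $A$ consist of $n/2$ zeros and $n/2$ ones, and take $n-m=\lceil n^\eps\rceil$ and $n'=n/4$. Then $\rho_m^\ast(A)^{-1}=O(n^{\eps/2})$ by Chebyshev's inequality. The GAP must contain $0$ and $1$, so $r\ge1$, but then the printed bound is $\max\{1,O(n^{(\eps-1)/2})\}=1$.}

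\subsection{Walks with identically distributed steps}
Let $A$ be a multiset of $n$ elements of a finite Abelian group $G$. We call $A$ symmetric if $a$ and $-a$ always have the same multiplicity. For $X_1,\dots,X_m$ drawn independently and uniformly from $A$, put
$$\rho_m(A):=\sup_{a\in G}\Big|\P(X_1+\dots+X_m=a)-\frac1{|G|}\Big|.$$
The next statement is \cite[Theorem 1.16]{KNP}.

\begin{theorem}[Inverse theorem for $\rho_m$]\label{thm:walk}
Let $\eps,C>0$, let $m$ be sufficiently large in terms of $\eps$ and $C$, and suppose that $A$ is symmetric and $\rho_m(A)\ge m^{-C}$. If $\eps n\le n'\le n$, then all but at most $n'$ elements of $A$ lie in a symmetric proper coset-progression $H+P$ of rank $r\le2C$ with
$$|H+P|=O_{C}\Big(\frac{\rho_m(A)^{-1}}{(mn'/n)^{r/2}}\Big).$$
\end{theorem}

\subsection{A common generalization}
In each of the three settings, Fourier inversion leads to an integral of the form
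$$I_\beta(A):=\int_{\Gh}\exp\Big(-\beta\sum_{i=1}^n\|\zeta\cdot a_i\|^2\Big)\,d\mu(\zeta).$$
It is therefore enough to prove an inverse theorem for this quantity.

\begin{theorem}[Inverse theorem for $I_\beta$]\label{thm:I}
Let $A=\{a_1,\dots,a_n\}$ be a multiset in a finitely generated Abelian group. Let $\beta,n'>0$, let $d\ge1$ be an integer, and put $K_d=2^{11d^2}$. Suppose that
$$I_\beta(A)>K_d(\beta n')^{-d/2}.$$
Then all but at most $n'$ elements of $A$ lie in a symmetric proper coset-progression $H+P$ of rank $r<d$ with
$$|H+P|\le K_d\,\frac{I_\beta(A)^{-1}}{(\beta n')^{r/2}}.$$
\end{theorem}

\begin{remark}[Sources of the ideas]
The Fourier bound and the use of level sets go back to Hal\'asz \cite{H}. The double counting in Section \ref{sec:main} and the estimate \eqref{eq:bessel} follow \cite{NgV,KNP}. Lifting a Bohr set to a lattice is Ruzsa's idea \cite{R}; see also \cite[Section 4]{GR}. Lemma \ref{lem:bohr} is a variant of Sanders' \cite[Proposition 8.4]{S}, where the dimension is likewise controlled by counting points and not frequencies. Lemma \ref{lem:basis} is classical reduction theory in the manner of Hermite and Korkine-Zolotarev. Passing to a scale of bounded doubling is familiar from Gromov \cite{Gr}, and the step from an average to a supremum in \eqref{eq:sup} is a dual form of the argument behind \cite[Proposition 8.2]{S}.

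What appears to be new is to apply these last two devices to the level sets themselves. The proofs in \cite{NgV,KNP} show that $\|\zeta\cdot a_i\|$ is small \emph{on average} over a level set. For our choice of level it is small for \emph{every} $\zeta$ in the set, and this makes the inverse theory of sumsets unnecessary.
\end{remark}

\begin{remark}[Dependence on $C$]\label{rmk:quant}
In Theorem \ref{thm:main} one may let $C$ grow with $n$, provided that $d=\lfloor4C/\eps\rfloor+1$ is less than $(\eps/44)\log_2n$. The conclusions then hold with rank $r\le4C/\eps$ and implied constant $2^{11d^2}$. For the same rank, \cite[Remark 1.19]{KNP} requires $C=o(\log\log\log n)$ and gives a constant that is triply exponential in $C/\eps$.
\end{remark}

\section{Supporting lemmas}\label{sec:lemmas}

We need two lemmas. The first provides an almost orthogonal basis of a lattice.

\begin{lemma}\label{lem:basis}
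Let $L$ be a discrete subgroup that spans a real normed space $(V,|\cdot|)$ of dimension $r$. Then $L$ has a basis $v_1,\dots,v_r$ such that, for all integers $x_1,\dots,x_r$,
$$\sum_{j=1}^r|x_j||v_j|\le c_r\Big|\sum_{j=1}^rx_jv_j\Big|,\qquad\text{where } c_r=\frac{4^r-1}3.$$
\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. Let $v_1$ be a shortest nonzero vector of $L$, so that $L\cap\R v_1=\Z v_1$. Give $V/\R v_1$ the quotient norm $|\bar w|=\min_{t\in\R}|w-tv_1|$. If $w\in L\setminus\Z v_1$, then rounding the optimal $t$ to an integer produces $w'\in w+\Z v_1$ with
$$|w'|\le|\bar w|+|v_1|/2\le|\bar w|+|w'|/2.$$
Hence $|v_1|\le|w'|\le2|\bar w|$. In particular the image of $L$ in $V/\R v_1$ is discrete. Take the basis $\bar v_2,\dots,\bar v_r$ of this image given by induction, and choose representatives $v_j\in L$ with $|v_j|\le2|\bar v_j|$. Then $v_1,\dots,v_r$ is a basis of $L$. For $v=\sum_jx_jv_j$ we have
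$$T:=\sum_{j\ge2}|x_j||v_j|\le2c_{r-1}|\bar v|\le2c_{r-1}|v|\qquad\text{and}\qquad|x_1||v_1|\le|v|+T.$$
Therefore $\sum_j|x_j||v_j|\le(1+4c_{r-1})|v|=c_r|v|$.
\end{proof}

The second lemma covers a narrow Bohr set by a coset-progression. For a nonempty set $S\subset\Gh$ and $a\in G$, write
$$\|a\|_S:=\sup_{\zeta\in S}\|\zeta\cdot a\|.$$

\begin{lemma}\label{lem:bohr}
Let $G$ be a finitely generated Abelian group and let $S\subset\Gh$ be measurable. Suppose that $k^d\mu(S)>4$ for an integer $d\ge1$ and a real number $k>0$, and put $\delta=16^{-d}/k$. Then $\{a\in G:\|a\|_S\le\delta\}$ is contained in a symmetric proper coset-progression $H+P$ of rank $r<d$ with
$$|H+P|\le\frac4{k^r\mu(S)}.$$
\end{lemma}

\begin{proof}
Note that $k>1$. Let $B=\{a:\|a\|_S\le1/6\}$. For $a\in B$ and $\zeta\in S$ we have $\cos(2\pi\zeta\cdot a)\ge1/2$, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
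|B|\,\frac{\mu(S)^2}4\le\sum_{a\in G}\Big|\int_Se(\zeta\cdot a)\,d\mu(\zeta)\Big|^2\le\mu(S).
\end{equation}
In particular the subgroup $H=\{a:\|a\|_S=0\}$ is finite.

\emph{The lattice.} Consider the bounded functions $v:S\to\R$, with the supremum norm $|v|$. Call $v$ a \emph{lift} of $a\in G$ if $v(\zeta)\equiv\zeta\cdot a\pmod1$ for all $\zeta\in S$. The smallest norm of a lift of $a$ is $\|a\|_S$. The lifts of all elements of $G$ form a group $\Lambda$. A lift of $a$ determines $a+H$, and this defines a homomorphism $\pi:\Lambda\to G/H$. The kernel of $\pi$ consists of integer-valued functions, so $\pi$ maps $\Lambda_0=\{v\in\Lambda:|v|\le1/6\}$ bijectively onto the set of cosets of $H$ that make up $B$. By \eqref{eq:bessel},
\begin{equation}\label{eq:count}
|H||\Lambda_0|=|B|\le4/\mu(S)<k^d.
\end{equation}
As $\Lambda_0$ is finite, $\Lambda$ is discrete.

\emph{The rank.} Call $v\in\Lambda$ \emph{short} if $|v|\le\delta$. Let $V$ be the real span of the short vectors, and let $r=\dim V$. If there were $d$ linearly independent short vectors, their combinations with integer coefficients in $[0,k]$ would be at least $k^d$ distinct elements of $\Lambda$ of norm at most $dk\delta\le1/6$. This contradicts \eqref{eq:count}, so $r<d$.

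\emph{The progression.} Let $v_1,\dots,v_r$ be the basis of $\Lambda\cap V$ given by Lemma \ref{lem:basis}, and put $N_j=\lfloor4^r\delta/|v_j|\rfloor$. Every short vector has the form $\sum_jx_jv_j$ with integers $|x_j|\le N_j$. Since the short vectors span $V$, each $N_j$ is at least $1$. Choose $g_j\in G$ in the coset $\pi(v_j)$, and set
$$P=\{x_1g_1+\dots+x_rg_r:\ x_j\in\Z,\ |x_j|\le N_j\}.$$
Every $a$ with $\|a\|_S\le\delta$ has a short lift, and so lies in $H+P$.

Finally, consider the vectors $\sum_jx_jv_j$ with integers $|x_j|\le3kN_j$. They have norm at most $3kr4^r\delta\le3r4^r/16^{r+1}\le1/6$, so they belong to $\Lambda_0$. As $\pi$ is injective on $\Lambda_0$, it follows that $H+P$ is proper. There are at least $\prod_j3kN_j\ge k^r\prod_j(2N_j+1)$ such vectors. Hence $k^r|H+P|\le|H||\Lambda_0|\le4/\mu(S)$.
\end{proof}

\section{Signed sums in Abelian groups: proof of Theorem \ref{thm:I} and Theorem \ref{thm:main}}\label{sec:main}

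\begin{proof}[Proof of Theorem \ref{thm:I}]
Put $\psi(\zeta)=\beta\sum_i\|\zeta\cdot a_i\|^2$, and for $x\ge0$ let $S_x=\{\zeta\in\Gh:\psi(\zeta)\le x\}$.

\emph{Choice of the level.} Let $\ell$ be a positive integer that maximizes $\mu(S_\ell)/\ell^d$. It exists because $\mu(S_x)=1$ for large $x$. Write $M>0$ for the maximum and $S=S_\ell$. Then
\begin{equation}\label{eq:doubling}
\mu(S)=M\ell^d\qquad\text{and}\qquad\mu(S_{4\ell})\le4^d\mu(S).
\end{equation}
Moreover $\mu(S_x)\le M(x+1)^d$ for all $x\ge0$, so
\begin{equation}\label{eq:large}
I_\beta(A)=\int_0^\infty e^{-x}\mu(S_x)\,dx\le M\int_0^\infty e^{-x}(x+1)^d\,dx\le e\,d!\,M.
\end{equation}

\emph{From an average to a supremum.} Since $\psi(\zeta+\eta)\le2\psi(\zeta)+2\psi(\eta)$, we have $S+S\subset S_{4\ell}$. Fix $a\in G$ and $\zeta\in S$, and integrate the inequality
$$\|\zeta\cdot a\|^2\le2\|(\zeta+\eta)\cdot a\|^2+2\|\eta\cdot a\|^2$$
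over $\eta\in S$. Both $\zeta+S$ and $S$ lie in $S_{4\ell}$, so we obtain a bound that does not depend on $\zeta$:
\begin{equation}\label{eq:sup}
\|a\|_S^2\le\frac4{\mu(S)}\int_{S_{4\ell}}\|\eta\cdot a\|^2\,d\mu(\eta).
\end{equation}
Summing over the elements of $A$ and using \eqref{eq:doubling}, we get
$$\beta\sum_{i=1}^n\|a_i\|_S^2\le\frac4{\mu(S)}\int_{S_{4\ell}}\psi\,d\mu\le4^{d+2}\ell.$$
Thus all but at most $n'$ of the $a_i$ satisfy
$$\|a_i\|_S\le2^{d+2}\sqrt{\frac{\ell}{\beta n'}}=\frac{16^{-d}}k,\qquad\text{where } k:=2^{-5d-2}\sqrt{\frac{\beta n'}\ell}.$$

\emph{Covering the Bohr set.} We have $4e\,d!\,2^{(5d+2)d}\le2^{6d^2+d+4}\le K_d$. So \eqref{eq:doubling} and \eqref{eq:large} give, for $0\le j\le d$,
$$k^j\mu(S)=2^{-(5d+2)j}(\beta n')^{j/2}\ell^{d-j/2}M\ge\frac4{K_d}(\beta n')^{j/2}I_\beta(A).$$
The case $j=d$ shows that $k^d\mu(S)>4$, so Lemma \ref{lem:bohr} applies. The case $j=r$ turns the size bound of that lemma into the one claimed.
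\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For any random element $W$ of $G$ and any $a\in G$, Fourier inversion gives
\begin{equation}\label{eq:fourier}
\Big|\P(W=a)-\frac1{|G|}\Big|=\frac1{|G|}\Big|\sum_{\zeta\ne0}\E\,e(\zeta\cdot(W-a))\Big|\le\int_{\Gh}|\E\,e(\zeta\cdot W)|\,d\mu(\zeta).
\end{equation}
For $W=\sum_ix_ia_i$ the integrand is $\prod_i|\phi(\zeta\cdot a_i)|$, where
$$\phi(y)=1-\al+\al\cos2\pi y=1-2\al\sin^2\pi y.$$
Recall that $|\sin\pi y|\ge2\|y\|$. In case (i), both $1-\phi(y)$ and $1+\phi(y)$ are at least $2\beta\sin^2\pi y$. Hence $|\phi(y)|\le\exp(-\beta\|y\|^2)$, and $\rho_\xi(A)\le I_\beta(A)$. In case (ii),
$$|\phi(y)|\le1-\al+\al|\cos2\pi y|\le1-\frac\al2\sin^22\pi y\le\exp(-\|2y\|^2),$$
so $\rho_\xi(A)\le I_\beta(\{2a_1,\dots,2a_n\})$, where now $\beta=1$.

In both cases $\beta n'\ge n^\eps$. Take $d=\lfloor2C/\eps\rfloor+1$. For large $n$,
$$\rho_\xi(A)(\beta n')^{d/2}\ge n^{\eps d/2-C}>K_d,$$
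and Theorem \ref{thm:I} gives the required coset-progression.
\end{proof}

With $d=\lfloor4C/\eps\rfloor+1$ instead, the last display holds as soon as $n^{\eps d/4}>2^{11d^2}$. This proves Remark \ref{rmk:quant}.

\section{Identically distributed steps: proof of Theorem \ref{thm:walk}}

As $A$ is symmetric, $f(\zeta):=\E\,e(\zeta\cdot X_1)$ is real, and
$$1-f(\zeta)=\frac2n\sum_{i=1}^n\sin^2(\pi\zeta\cdot a_i)\ge\frac8n\sum_{i=1}^n\|\zeta\cdot a_i\|^2.$$
Let $j$ be the odd member of $\{m-1,m\}$. Since $\int f^j\,d\mu=\P(X_1+\dots+X_j=0)\ge0$, the set where $f>0$ carries at least half of $\int|f|^j\,d\mu$. By \eqref{eq:fourier}, and because $8j\ge m$,
$$\rho_m(A)\le\int_{\Gh}|f|^j\,d\mu\le2\int_{\{f>0\}}f^j\,d\mu\le2\int_{\Gh}\exp(-j(1-f))\,d\mu\le2I_{m/n}(A).$$
Now apply Theorem \ref{thm:I} with $\beta=m/n$ and $d=\lfloor2C\rfloor+1$. Its hypothesis holds for large $m$, since $I_\beta(A)(\beta n')^{d/2}\ge\frac12m^{-C}(\eps m)^{d/2}$. \qed

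\section{A fixed number of terms: proof of Theorem \ref{thm:slice}}

Passing to the complement of $J$ does not change $\rho_m^\ast(A)$, so we may assume that $m=m_0\le n/2$. Let $G$ be the subgroup of $\R$ generated by $A$, and let $D$ be the multiset of all $n^2$ differences $a_i-a_j$. We first show that
\begin{equation}\label{eq:slice}
\rho_m^\ast(A)=O(I_\beta(D)),\qquad\text{where }\beta=\frac m{2n^2}.
\end{equation}
We claim no novelty for this estimate. The conditioning below is due to Erd\H{o}s and R\'enyi \cite{ER}, and related Fourier estimates for this model appear in \cite{PS}.

Let $x_1,\dots,x_n$ be independent, equal to $1$ with probability $\al=m/n$ and to $0$ otherwise. Conditioned on $\sum_ix_i=m$, the set $\{i:x_i=1\}$ is distributed as $J$. By Stirling's formula this event has probability at least $c/\sqrt m$, with $c>0$ absolute. Also
$$|1-\al+\al e(y)|^2=1-4\al(1-\al)\sin^2\pi y\le\exp(-8\al\|y\|^2).$$
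Put $F(\zeta,\theta)=\sum_i\|\zeta\cdot a_i+\theta\|^2$. Fourier inversion on $G\times\Z$ gives
\begin{equation}\label{eq:joint}
\frac{c\,\rho_m^\ast(A)}{\sqrt m}\le\sup_a\P\Big(\sum_ix_ia_i=a,\ \sum_ix_i=m\Big)\le\int_{\Gh}\int_0^1\exp(-4\al F(\zeta,\theta))\,d\theta\,d\mu(\zeta).
\end{equation}
We split the integrand into two equal factors. By the triangle inequality, $\sum_{i,j}\|\zeta\cdot(a_i-a_j)\|^2\le4nF(\zeta,\theta)$, so the first factor satisfies
$$\exp(-2\al F(\zeta,\theta))\le\exp\Big(-\beta\sum_{i,j}\|\zeta\cdot(a_i-a_j)\|^2\Big).$$
For the second, the inequality of arithmetic and geometric means gives
$$\int_0^1\exp(-2\al F(\zeta,\theta))\,d\theta\le\frac1n\sum_{i=1}^n\int_0^1\exp(-2m\|\zeta\cdot a_i+\theta\|^2)\,d\theta\le\sqrt{\frac\pi{2m}}.$$
Inserting both bounds in \eqref{eq:joint} proves \eqref{eq:slice}.

Now apply Theorem \ref{thm:I} to $D$, with $nn'$ in place of $n'$ and with $d=\lfloor4C/\eps\rfloor+1$. Its hypothesis holds for large $n$ by \eqref{eq:slice}, since $\beta nn'=mn'/(2n)\ge n^{\eps/2}/2$. As $G$ is torsion-free, $H=\{0\}$. We obtain a proper GAP $P$ of rank $r\le4C/\eps$ and of the required size, which contains $a_i-a_j$ for all but at most $nn'$ pairs $(i,j)$. For some $j$, at most $n'$ of these exceptional pairs have second entry $j$. Then $Q=a_j+P$ contains all but at most $n'$ elements of $A$. \qed

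\end{document}
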